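\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Asymptotically optimal service of sub-Poisson batches\\ in one-way polling on a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the mean batch sojourn time can be made in polling on a circle. Customers have independent uniform locations and service times of finite variance. The server moves in one direction, needs travel time $\alpha$ per lap, and may use the entire history to decide whom to serve, whom to skip and when to pause. The batch size $K$ is assumed to be at most as variable as a Poisson variable, in convex order. If $K$ is unbounded, we prove that the minimal mean batch sojourn time is asymptotic to $\alpha\E[K/(K+1)]/(1-\rho)$ as the load $\rho$ tends to one. Quota policies attain this value, while exhaustive service exceeds it by an explicit factor. For fixed load and $\alpha\to\infty$, with $K$ bounded or not, exhaustive service is asymptotically optimal among policies without pauses. Without the variability assumption, the heavy-traffic formula can be too large by a factor arbitrarily close to two.
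\end{abstract}

\section{Introduction}
In a polling system one server attends to several queues in turn; see \cite{Borst} for a survey. When the queues are numerous, it is convenient to replace them by a circle on which customers can appear anywhere \cite{Coffman,Kroese}. With batch arrivals this becomes a model of milk-run order picking \cite{Gaast19}. A picker follows a fixed one-way route, and an order is ready once its last item has been picked. The relevant delay is therefore the sojourn time of a whole batch.

Van der Gaast, Adan and de Koster \cite{Gaast17} analyze this quantity for finitely many queues under exhaustive, locally gated and globally gated service, and observe that none of the three is always best. Engels, Adan, Boxma and Resing \cite{Engels23} find its mean on the circle in closed form, for the exhaustive policy that serves every customer encountered. In \cite{Engels25} they treat non-uniform locations and globally gated service. These papers evaluate given policies. They leave open what the best policy achieves.

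The control of polling systems has mainly been studied for costs that depend on workloads or queue lengths. Exhaustive service has strong optimality properties for the workload \cite{Levy,Liu}. Reiman and Wein \cite{Reiman} derive policies for two queues from a heavy-traffic approximation. Closest in spirit to our work, Hu, Dong and Perry \cite{Hu} use a fluid control problem to prove asymptotic optimality results for large switch-over times. These results do not cover batch sojourn times, since queue lengths do not determine the number of unfinished batches. In particular, skipping a customer can be almost free if her batch has to wait for nearly a full lap anyway.

In the current paper we solve the control problem for the model of \cite{Engels23} in two limiting regimes. The server keeps her direction but may otherwise follow any non-anticipating policy. We assume that the batch size $K$ is \emph{sub-Poisson} (Definition~\ref{def:sub}), which includes constant, binomial and Poisson sizes. Our main result, Theorem~\ref{thm:main}, states that for unbounded sub-Poisson $K$ the minimal mean batch sojourn time $S^*$ satisfies
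\begin{equation}\label{eq:intro}
\lim_{\rho\uparrow1}\,(1-\rho)S^*=\alpha\,\E\Big[\frac{K}{K+1}\Big].
\end{equation}
Here $\rho$ is the load and $\alpha$ the travel time per lap. The heavy-traffic delay of exhaustive service consists of this travel term and a term caused by the variability of the input. Control can thus remove all of the second term and none of the first. For bounded sub-Poisson $K$, the right-hand side of \eqref{eq:intro} remains a lower bound. For every sub-Poisson $K$ we also show that exhaustive service is asymptotically optimal as $\alpha\to\infty$, among policies without pauses.

The lower bound may look evident. A lap takes at least $\alpha/(1-\rho)$ on average, and the furthest customer of a batch is on average a fraction $\E[K/(K+1)]$ of a lap away. This argument is wrong, because the server can vary her pace by postponing work. She can spend most of her time on short arcs and follow each of them by a quick lap. Proposition~\ref{prop:counter} shows that for some highly variable batch sizes this nearly halves the delay. Our main task is to prove that no such strategy helps for sub-Poisson batches. We do so by putting a price on postponement, bounding the resulting profit of a batch by the workload of an auxiliary queue, and comparing gains and losses frequency by frequency.

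Section~\ref{sec:model} introduces the model. Section~\ref{sec:quota} analyzes quota policies, which provide the upper bounds. In Section~\ref{sec:lower} we prove the lower bound and the main theorem. Section~\ref{sec:num} gives a numerical illustration.

\section{Model description and preliminaries}\label{sec:model}
Batches arrive at an initially empty circle of length $1$ in a Poisson stream of rate $\lambda$. Their sizes are independent copies of $K\ge1$, with $p_k=\mathbb P(K=k)$ and $\E[K^2]<\infty$. All customers have independent uniform locations. Service times are independent copies of $B$, with $0<\E[B^2]<\infty$. We write
\[
\kappa=\E[K],\qquad \rho=\lambda\kappa\E[B]\in(0,1),\qquad m=\E\Big[\frac K{K+1}\Big].
\]
Note that $m=\E[X^B]$, where $X^B$ is the maximum of $K$ independent uniform variables on $[0,1]$. The laws of $K$ and $B$ are fixed in all limits, and $\rho$ is varied through $\lambda$.

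At each moment the server either travels clockwise at speed $1/\alpha$, serves a customer at her current position, or pauses. Services are not interrupted. A \emph{policy} chooses between these actions. It may be randomized and may use the entire past, including the location and the batch of every waiting customer. It does not know future arrivals, and it learns a service time only by performing the service.

Let $N(t)$ be the number of unfinished batches at time $t$. In agreement with Little's law, we define the mean batch sojourn time of a policy by
\[
\E[S^B]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E[N(s)]\,\dx s .
\]
Let $S^*$ be its infimum over all policies, and $S_0^*$ its infimum over policies without pauses. For the exhaustive policy, \cite[Theorem 7]{Engels23} implies
\begin{equation}\label{eq:exh}
\lim_{\rho\uparrow1}(1-\rho)\E[S^B_{\rm ex}]=(\alpha+\beta)m,\qquad
\lim_{\alpha\to\infty}\frac{\E[S^B_{\rm ex}]}{\alpha}=\frac m{1-\rho},
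\end{equation}
where $\beta=\E[B^2]/\E[B]+\E[B]\,\E[K(K-1)]/\kappa$.

\begin{definition}\label{def:sub}
The batch size is sub-Poisson if $\E[\phi(K)]\le\E[\phi(P)]$ for all convex $\phi$, where $P$ is Poisson with mean $\kappa$.
\end{definition}

This holds whenever the sequence $k!\,p_k$ is log-concave without internal zeros \cite{Whitt}. Examples are constant sizes, shifted Poisson sizes, and Poisson or binomial sizes conditioned to be positive. By Newton's inequalities, so is the size of a non-empty order in which each product is requested independently with its own probability.

We also use Kingman's bound \cite{Kingman}. If $L_0=0$ and $L_{i+1}=(L_i+A_i-q)^+$, where the $A_i$ are independent copies of $A$ and $\E[A]<q$, then
\begin{equation}\label{eq:kingman}
\E[L_i]\le\frac{\Var(A)}{2(q-\E[A])}\qquad\text{for all }i.
\end{equation}
Finally, $\sinc\omega=\sin(\omega)/\omega$. Functions of $\omega$ are extended to $\omega=0$ by continuity.

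\section{The mean sojourn time under quota policies}\label{sec:quota}
In heavy traffic a large backlog is unavoidable, but it can be stored in a few large batches. The same effect underlies the heavy-traffic behavior of the shortest remaining processing time discipline \cite{Lin}. We combine it with limited service, which keeps the lap times under control.

Divide the circle into $Z$ equal zones. The customers of one batch in one zone form a \emph{group}. A group is \emph{small} if it arrives with at most $M$ customers, and \emph{large} otherwise. On entering a zone, the \emph{quota policy} selects as many of the waiting customers there as possible, up to a quota $q$. It takes the small groups first, and then the large groups one by one in order of arrival. The server serves the selected customers while crossing the zone. For each unused place in the quota she pauses for an independent copy of $B$.

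\begin{proposition}\label{prop:upper}
If $K$ is unbounded, then $Z$, $M$ and $q$ can be chosen as functions of $\rho$ such that $\limsup_{\rho\uparrow1}(1-\rho)\E[S^B]\le\alpha m$.
\end{proposition}
\begin{proof}
Fix $Z$, $M$ and $\varepsilon>0$, let $\rho\ge1/2$, and put
\begin{equation}\label{eq:q}
q=\Big\lceil\frac{(1+\varepsilon)\lambda\kappa\alpha}{Z(1-\rho)}\Big\rceil,\qquad T=\alpha+Zq\E[B].
\end{equation}
The visit times are i.i.d.\ and independent of the arrivals. The mean lap time is $T$, and $(1-\rho)T\to(1+\varepsilon)\alpha$. The number $A$ of customers who arrive in a given zone during a lap satisfies
\begin{equation}\label{eq:drift}
q-\E[A]=(1-\rho)q-\frac{\lambda\kappa\alpha}{Z}\ge\frac{\varepsilon\lambda\kappa\alpha}{Z},\qquad \Var(A)\le c_1T,
\end{equation}
where $c_1$ does not depend on $M$, $\rho$ or $\alpha$.

Let $L$ be the number of customers not selected at the start of a visit, and $L'$ the number of these in small groups. By \eqref{eq:kingman}, $\E[L]\le c_2T$ with $c_2$ independent of $M$ and $\rho$. Since $K$ is unbounded, small groups carry a fixed fraction $\eta<1$ of the customers. They have priority, so \eqref{eq:kingman} also gives $\E[L']\le c_1T/(2(1-\eta)q)=O(1)$ as $\rho\uparrow1$. At most $L'+L/M+1$ groups are not completely selected.

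Consider first the time until the server has made a full visit to every zone of a newly arrived batch. This is a residual visit followed by a number of visits distributed as $\lceil ZX^B\rceil$. Its long-run mean is at most $T(m+2/Z)+O(1)$. Beyond that, charge the batch one lap whenever one of its groups is not completely selected. This lap runs from the end of that visit to the end of the next visit to the same zone. It has mean $T$ and is independent of the selection. Visits occur at rate $Z/T$, hence
\[
\E[S^B]\le T\Big(m+\frac2Z\Big)+\frac Z\lambda\cdot\frac{c_2T}M+O(1).
\]
Multiply by $1-\rho$ and let $\rho\uparrow1$, then $M\to\infty$, and finally $Z\to\infty$ and $\varepsilon\downarrow0$. A diagonal choice of the parameters proves the claim.
\end{proof}

With unequal quotas the server can sometimes do much better than $\alpha m$.

\begin{proposition}\label{prop:counter}
For every $\delta>0$ and every law of $B$ there are a two-valued $K$ and an $\alpha$ such that $\limsup_{\rho\uparrow1}(1-\rho)S^*\le(\frac12+\delta)\alpha m$.
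\end{proposition}
\begin{proof}
Let $Z\ge2$. Batches are \emph{light}, of size $Z$, or \emph{heavy}, of size $60Z^5$. Choose the probabilities such that light batches carry a fraction $1/(4Z)$ of the customers. Then $m\ge Z/(Z+1)$, and a batch is heavy with probability at most $1/(15Z^3)$.

Take $q$ as in \eqref{eq:q} with $\varepsilon=1/Z$, rounded up to a multiple of $Z$, and define $T$ accordingly. Every $(Z+1)$-th visit is \emph{long} and has quota $Zq$. The other visits have quota $q/Z$. In each visit $q/Z$ places are offered first to light batches, and any further places first to heavy batches, in order of arrival. Unused places go to the other type, or else are replaced by pauses. In a \emph{round} of $Z+1$ laps each zone receives one long visit and a total quota $(Z+1)q$.

A lap contains at most one long visit, so its mean duration is at most $2T$. On average at most $q/(2Z)$ light customers therefore arrive per zone and lap. Apply \eqref{eq:kingman} to the dominating system in which every lap contains a long visit. As in the previous proof, unselected light customers then contribute $O(1)$ to $\E[S^B]$.

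Apart from this, a light batch leaves within the current visit and the next $Z$ visits. If it arrives during a long visit, those $Z$ visits are all short, and the mean time needed is at most $T/2+T/Z+O(1)$. For $\rho$ near $1$, it arrives during a short visit with probability at most $1/Z$, and then needs at most $2T$ on average. Light batches thus contribute at most $T(1/2+3/Z)+O(1)$.

Next apply \eqref{eq:kingman} and \eqref{eq:drift} to all customers of a zone, round by round. The mean excess over $(Z+1)q$ at the start of a round is at most $c_3T/\alpha$, with $c_3$ independent of $\alpha$ and $\rho$. Since $T/q\to Z\E[B]$, we can fix $\alpha$ so large that this is below $q$ for $\rho$ near $1$. A zone then holds at most $4Zq$ customers on average. Each long visit offers at least $Zq/2$ places to heavy batches, so a heavy batch needs at most $8Z+4$ rounds on average. Its mean sojourn time is at most $15Z^2T$, and heavy batches contribute at most $T/Z$. Altogether,
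\[
\limsup_{\rho\uparrow1}(1-\rho)\E[S^B]\le\alpha\Big(1+\frac1Z\Big)\Big(\frac12+\frac4Z\Big),
\]
and it suffices to take $Z$ large.
\end{proof}

\section{The minimal mean sojourn time of a batch}\label{sec:lower}
We now prove a lower bound for all policies, in five steps. {\bf Step 1} reduces the problem to a stationary fluid model. In {\bf Step 2} we price the postponement of customers. {\bf Step 3} bounds the profit that a batch can make at these prices. {\bf Step 4} is a trigonometric inequality, and in {\bf Step 5} we combine the results.

\subsection{Step 1: A fluid model}
We index events by the total distance that the server has covered. A batch is described by its \emph{record} $(a,k,y_1,\dots,y_k)$, with all $y_j\ge a$. Here $a$ is the distance covered at its arrival, $k$ its size, and $y_j$ the distance covered when its $j$-th customer is served. In the next definition $\tau$ measures the time spent on a stretch of the route, in units of the mean lap time. We write $\tau(a,b)$ for the mass of the open interval $(a,b)$.

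\begin{definition}
A fluid schedule consists of a random measure $\tau$ on $\mathbb R$ and a random measure $\Pi$ on the records, jointly stationary under shifts of the distance, such that:
\begin{itemize}
\item[(F1)] $\E[\tau(0,1)]=1$;
\item[(F2)] the image of $\Pi$ under $(a,k,y)\mapsto(a,k,((y_j-a)\bmod1)_{j\le k})$ is $\tau(\dx a)\,p_k\,\dx x_1\cdots\dx x_k$;
\item[(F3)] $\tau(\dx y)=(1-\rho_\infty)\dx y+\rho_\infty\sigma(\dx y)$ for a constant $\rho_\infty\in(0,1]$, where $\sigma(\cdot)=\kappa^{-1}\int\sum_j\1\{y_j\in\cdot\}\,\dx\Pi$.
\end{itemize}
Its cost is $\mathcal S=\E\int\1\{0<a<1\}\,\tau(a,\max_jy_j)\,\dx\Pi$.
\end{definition}

Condition (F2) says that batches arrive at a constant rate in time, with uniform locations. Condition (F3) says that time is spent on travel and service.

\begin{proposition}\label{prop:fluid}
Consider a sequence of systems and policies in which either $\alpha$ is fixed and $\rho\uparrow1$, or $\rho$ is fixed, $\alpha\to\infty$ and there are no pauses. If $(1-\rho)\E[S^B]/\alpha\to\gamma<1$, then there is a fluid schedule with $\mathcal S\le\gamma$.
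\end{proposition}
\begin{proof}
Let $Y(t)$ be the distance covered by time $t$. We use Wald's identities on an interval of length $D$ between two bounded stopping times. If $A$ counts the arrivals of a type that has probability $p$, then $\E[(A-\lambda pD)^2]=\lambda p\E[D]$. If $J$ services start, their total duration is $J\E[B]$ plus an error with mean zero and second moment $\Var(B)\E[J]$.

\emph{The horizon.} Fix one system. Cut $[0,t]$ at the times at which $Y$ first reaches the multiples of $1/2$, and let $D_i$ be the lengths of the pieces. Let $A_i(s)$ count the batches that arrive in the first $s$ time units of piece $i$ and have their first customer in the other half of the circle. These stay until the piece ends. For $A_i=A_i(D_i)$, compensation gives $\E[A_i(A_i-1)]=\lambda\E\int_0^{D_i}A_i(s)\dx s$. Also $(\lambda/2)^2\E[D_i^2]\le2\E[A_i^2]+\lambda\E[D_i]$. Summing over $i$,
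\begin{equation}\label{eq:half}
\E\sum_iD_i^2\le\frac8\lambda\Big(t+\int_0^t\E[N(s)]\dx s\Big)=O(t).
\end{equation}
There are at most $2Y(t)+1$ pieces, so by Cauchy--Schwarz $c=t/\E[Y(t)]$ stays bounded as $t\to\infty$.

Let $t\to\infty$ along times at which $\E[N(t)]$ is bounded. The unfinished batches then contain at most $(\E[N(t)]\lambda t\E[K^2])^{1/2}=o(t)$ customers on average, so the mean time spent serving is $\rho t+o(t)$. Therefore $\alpha/c\le1-\rho+o(1)$, with equality if there are no pauses.

For each system we choose such a $t$, so large that all terms that vanish as $t\to\infty$, here and below, are negligible along the sequence. Then $c\to\infty$ and
\begin{equation}\label{eq:horizon}
\frac\alpha c\to1-\rho_\infty,\qquad\int_0^t\E[N(s)]\dx s\le(\gamma+o(1))\lambda tc,
\end{equation}
where $\rho_\infty=\lim\rho$.

\emph{The limit.} Let $\tau_t(I)$ be $1/c$ times the time before $t$ during which $Y\in I$. Let $\Pi_t$ put mass $1/(\lambda c)$ on the record of each batch completed by time $t$. Move the origin to a point $y$, and use the probability measure $\1\{0\le y\le Y(t)\}\,\dx y\,\dx\mathbb P/\E[Y(t)]$. A further fixed shift changes the law of $(\tau_t,\Pi_t)$ by $O(1/\E[Y(t)])$ in total variation.

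Let $I$ be a bounded interval of the form $[y',y'')$. By \eqref{eq:half} and \eqref{eq:horizon}, $\tau_t(I)$ has a bounded second moment, and its mean tends to $|I|$. Integrating Wald's identities over $y$ gives two further facts, each with an error of mean square $O(1/c)$. First, the number of arrivals while $Y\in I$ whose size and distances from the server lie in a set of probability $p$, divided by $\lambda c$, equals $p\tau_t(I)$. Second, unless $I$ extends beyond the route covered,
\[
\tau_t(I)\ge(\alpha/c)|I|+\rho\,\sigma_t(I),
\]
where $\sigma_t$ is formed from $\Pi_t$ as in (F3).

Hence $(\tau_t,\Pi_t)$ is tight for vague convergence. Any subsequential limit $(\tau,\Pi)$ is stationary and satisfies (F1). By Fatou's lemma, the image in (F2) is at most the stated measure, and (F3) holds with ``$\ge$''.

\emph{No loss of mass.} We show that few records have $\max_jy_j-a>R^2$ when $R$ is large. By \eqref{eq:horizon}, on average at most $\lambda t/R$ completed batches stay longer than $Rc$. Split $[0,t]$ into blocks of length $Rc$. Every other batch in question arrives in a block such that the server covers more than $R^2$ in that block and the next. There are at most $2Y(t)/R^2$ such blocks. Counting $2\lambda Rc$ arrivals for each of them, plus the excess over $2\lambda Rc$ in all blocks, gives at most $4\lambda t/R+o(\lambda t)$ batches on average.

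The mass $\Pi_t(0<a<1)$ has mean tending to $1$ and a bounded second moment, and the law of the batch size is fixed. It follows that $\E[\Pi(0<a<1)]=1$. The two sides of (F2) thus have equal means, so they coincide. Then $\E[\sigma(0,1)]=1$, which forces equality in (F3) as well.

Finally, $\tau_t(a,\max_jy_j)$ is at most the sojourn time of the batch divided by $c$. The cost is the expected $\tau\otimes\Pi$-measure of an open set, so lower semicontinuity and \eqref{eq:horizon} give $\mathcal S\le\gamma$.
\end{proof}

\subsection{Step 2: The price of postponement}
In Steps 2 and 3 we fix a fluid schedule of finite cost. By stationarity, the expected integral of a shift-invariant quantity over the records with $0<a<1$ equals that over the records with $0<y_j<1$.

\begin{lemma}\label{lem:density}
The measures $\tau$ and $\sigma$ have stationary densities $\tau(y)$ and $\sigma(y)$ with finite second moments.
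\end{lemma}
\begin{proof}
By (F2), the records of size $k$ give $(a,y_j)$ a measure $p_k\phi_{kj}(a,y)\tau(\dx a)\dx y$ with $0\le\phi_{kj}\le\1\{a\le y\}$. Put $\sigma_{kj}(y)=\int\phi_{kj}(a,y)\tau(\dx a)$. Then $\sigma$ has density $\kappa^{-1}\sum_kp_k\sum_{j\le k}\sigma_{kj}$, and $\tau$ has a density by (F3). Differentiating the measures gives stationary versions. As $\phi_{kj}\le1$,
\[
\int\tau(a,y)\phi_{kj}(a,y)\tau(\dx a)\ge\tfrac12\sigma_{kj}(y)^2.
\]
Bound the largest delay in a batch from below by the average delay, and apply Cauchy--Schwarz:
\[
2\mathcal S\ge\sum_k\frac{p_k}k\sum_{j\le k}\E\int_0^1\sigma_{kj}(y)^2\dx y\ge\frac{\kappa^2}{\E[K^2]}\E[\sigma(0)^2].\qedhere
\]
\end{proof}

Let $v=\Var(\tau(0))$ and let $\mu$ be the spectral measure of $\tau$. It has total mass $v$, and
\[
\E[\tau(0)\tau(x)]=1+\int\cos(\omega x)\mu(\dx\omega).
\]
Define
\[
\theta=\frac{\kappa}{\kappa+9},\qquad g(\omega)=\int_0^1\mathbb P(X^B>x)\cos(\omega x)\dx x=\frac{\E[\sin(\omega X^B)]}{\omega}.
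\]
If all batches left as soon as the server had passed their customers, the cost would be $m+\int g\,\dx\mu$. The function $g$ can be negative, which is why a varying pace can help. To vary her pace, however, the server has to move customers from fast stretches to slow ones.

We therefore give a customer served at $y$ a reward $\theta\tau(y)/\kappa$. Consider a batch that arrives at $z-1$, and let $x_1,\dots,x_k\in[z-1,z)$ be the points at which its customers are first passed. Put
\[
\zeta_x(e)=\max\{\tau(x+i)-\tau(x):i=0,1,\dots,\ x+i\le e\},\qquad
\Phi=\sup_{e\ge z}\Big[\frac\theta\kappa\sum_{j\le k}\zeta_{x_j}(e)-\tau(z,e)\Big].
\]
Thus $\Phi\ge0$ is the largest profit that the batch can make by staying longer than one lap. Let $\bar\Phi(z)$ be its mean, given $\tau$, over a size distributed as $K$ and independent uniform $x_j$.

\begin{lemma}\label{lem:price}
The cost satisfies
\[
\mathcal S\ge m+\int\big[g(\omega)+\theta(1-\sinc\omega)\big]\mu(\dx\omega)-\E[\tau(-1)\bar\Phi(0)].
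\]
\end{lemma}
\begin{proof}
For a record, $x_j=a+((y_j-a)\bmod1)$, and $y_j-x_j$ is a non-negative integer. With $e=\max(a+1,y_1,\dots,y_k)$,
\[
\tau(a,\max_jy_j)\ge\tau(a,\max_jx_j)+\tau(a+1,e)
\ge\tau(a,\max_jx_j)+\frac\theta\kappa\sum_j\big(\tau(y_j)-\tau(x_j)\big)-\Phi.
\]
Integrate over the records with $0<a<1$ and take expectations. By (F2), the terms $\tau(a,\max_jx_j)$, $\kappa^{-1}\sum_j\tau(x_j)$ and $\Phi$ give $m+\int g\,\dx\mu$, $1+\int\sinc\omega\,\mu(\dx\omega)$ and $\E[\tau(-1)\bar\Phi(0)]$, respectively. By (F3), the term $\kappa^{-1}\sum_j\tau(y_j)$ gives $\E[\tau(0)\sigma(0)]=1+v/\rho_\infty\ge1+v$.
\end{proof}

\subsection{Step 3: An auxiliary queue}
The profit is hard to evaluate, because the same customers are met in every lap and their rewards depend on where they were first passed. We replace them by independent jobs. Put $u(y)=(\tau(y)-1)^+$ and $w(y)=(1-\tau(y))^+\in[0,1]$. For $\delta\ge0$ let
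\[
\Psi_y(\delta)=\Big(u(y)-\frac\delta2\Big)^++(1-w(y))\sup_{l\ge1}\Big\{\Big(w(y-l)-\frac\delta2\Big)^+\prod_{i=1}^{l-1}w(y-i)\Big\}.
\]
This function is convex, non-increasing and $1$-Lipschitz, and it vanishes for large $\delta$. Hence $\Psi_y(\delta)=\int(r-\delta)^+\nu_y(\dx r)$ for a measure $\nu_y$ on $(0,\infty)$ of mass at most $1$. Its moments satisfy
\begin{equation}\label{eq:moments}
\int r\,\nu_y(\dx r)\le\tau(y),\qquad\E\int r^2\nu_y(\dx r)\le2v.
\end{equation}
Indeed, the first moment is $\Psi_y(0)\le u(y)+1-w(y)=\tau(y)$. The second is $2\int_0^\infty\Psi_y(\delta)\dx\delta$. Replace the supremum by a sum and shift its $l$-th term by $l$. The expected second moment is then at most
\[
2\E[u(0)^2]+2\E\Big[w(0)^2\sum_{l\ge1}(1-w(l))\prod_{i=1}^{l-1}w(i)\Big]\le2v,
\]
because the sum telescopes and $u^2+w^2=(\tau-1)^2$.

Given $\tau$, take a Poisson process of points $(y,r)$ with intensity $\kappa\,\dx y\,\nu_y(\dx r)$, and let
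\[
W(z)=\sup_{e\ge z}\Big[\frac\theta\kappa\sum_{z<y\le e}r-\tau(z,e)\Big],\qquad V(z)=\E[W(z)\mid\tau].
\]
As $z$ decreases, $W(z)$ is the workload of a queue with jobs of size $\theta r/\kappa$ and service speed $\tau(z)$. By \eqref{eq:moments}, its load is at most $\theta$ everywhere.

\begin{lemma}\label{lem:dom}
If $K$ is sub-Poisson, then $\bar\Phi(z)\le V(z)$.
\end{lemma}
\begin{proof}
Condition on $\tau$. By monotone convergence we may restrict both suprema to $z\le e\le h$. For a non-decreasing step function $\zeta$, put $F(\zeta)=\sup_{z\le e\le h}[\theta\zeta(e)/\kappa-\tau(z,e)]$. For three such functions,
\[
F(\zeta+\zeta')+F(\zeta+\zeta'')\le F(\zeta)+F(\zeta+\zeta'+\zeta'').
\]
To see this, take any two values of $e$ on the left. On the right, use the smaller one in the first term and the larger one in the second. It follows that $\E[F(\zeta_{x_1}+\dots+\zeta_{x_k})]$ is convex in $k$. Replacing $K$ by a Poisson variable can therefore only increase $\bar\Phi(z)$.

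We now compare two Poisson families of step functions: the $\zeta_x$, with intensity $\kappa\,\dx x$ on $[z-1,z)$, and the $r\1\{y\le\cdot\}$, with intensity $\kappa\,\dx y\,\nu_y(\dx r)$ on $(z,h]$. Multiply these finite intensities by $1-s$ and $s$, respectively, and let $\zeta$ be the sum of all functions in both families. It suffices to show that $\E[F(\zeta)]$ is non-decreasing in $s\in[0,1]$.

Differentiating the Poisson series (cf.\ \cite[Chapter 19]{Last}) shows that the derivative in $s$ is the expected increase of $F$ caused by one additional function, integrated against the second intensity minus the first. Given $\zeta$, put
\[
\delta(y)=\frac\kappa\theta\Big(F(\zeta)-\sup_{y\le e\le h}\Big[\frac\theta\kappa\zeta(e)-\tau(z,e)\Big]\Big),
\]
with $\delta(y)=\infty$ for $y>h$. This is non-negative and non-decreasing. In units of $\theta/\kappa$, adding $r\1\{y\le\cdot\}$ increases $F$ by $(r-\delta(y))^+$, and adding $\zeta_x$ increases it by the left-hand side of
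\begin{equation}\label{eq:one}
\max_{i\ge1}\big(\tau(x+i)-\tau(x)-\delta(x+i)\big)^+\le\sum_{l\ge1}\Psi_{x+l}(\delta(x+l)).
\end{equation}
Integrating \eqref{eq:one} over $x$ shows that the derivative is non-negative.

It remains to prove \eqref{eq:one}. Write $u_i,w_i,\delta_i$ for the values at $x+i$. The $i$-th term on the left is at most $(u_i-\delta_i/2)^++(w_0-w_i-\delta_i/2)^+$. As all $w_l$ lie in $[0,1]$ and $\delta_l\le\delta_i$ for $l\le i$,
\begin{align*}
\Big(w_0-w_i-\frac{\delta_i}2\Big)^+&\le(1-w_1\cdots w_i)\Big(w_0-\frac{\delta_i}2\Big)^+\\
&\le\sum_{l=1}^i(1-w_l)\,w_1\cdots w_{l-1}\Big(w_0-\frac{\delta_l}2\Big)^+.
\end{align*}
The $l$-th summand is at most the second term of $\Psi_{x+l}(\delta_l)$, and $(u_i-\delta_i/2)^+$ is the first term of $\Psi_{x+i}(\delta_i)$.
\end{proof}

A Pollaczek--Khinchine argument bounds $\E[\tau(0)V(0)]$, whereas Lemma~\ref{lem:price} has the weight $\tau(-1)$. We control the difference through the regularity of $V$. Put
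\[
H(\omega)=(1-\cos\omega)\Big(\frac1{\omega^2}+\frac19\Big).
\]

\begin{lemma}\label{lem:work}
We have $\E[\tau(-1)V(0)]\le\theta\int[\frac49+H(\omega)]\mu(\dx\omega)$.
\end{lemma}
\begin{proof}
Let $W_h$ and $V_h$ be defined with the restriction $e\le h$, so that the queue starts empty at $h$. Follow $W_h^2$ as $z$ decreases from $h$ to $0$. It decreases at rate $2\tau W_h$, and a job of size $b$ adds $2bW_h+b^2$. By the first part of \eqref{eq:moments},
\[
0\le\E[W_h(0)^2\mid\tau]\le\int_0^h\Big[-2(1-\theta)\tau(y)V_h(y)+\frac{\theta^2}\kappa\int r^2\nu_y(\dx r)\Big]\dx y.
\]
The expectation $\E[\tau(y)V_h(y)]$ depends only on $h-y$ and increases to $\E[\tau(0)V(0)]$. Take expectations, divide by $h$ and let $h\to\infty$:
\begin{equation}\label{eq:pk}
\E[\tau(0)V(0)]\le\frac{\theta^2v}{\kappa(1-\theta)}=\frac{\theta v}9.
\end{equation}

For $d>0$, the definition of $W$ gives
\[
V(z)\le V(z+d)+\theta\tau(z,z+d),\qquad V(z+d)\le V(z)+\tau(z,z+d).
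\]
The stationary process $U=\min(V,n)$ inherits these inequalities. It is thus absolutely continuous, with $-\theta\tau\le U'\le\tau$. The derivative of $U^2$ has mean zero, and its negative part is at most $2\theta\tau V$. Hence, by \eqref{eq:pk},
\[
\E[(U(d)-U(0))^2]\le\E|U(d)^2-U(0)^2|\le\tfrac49\theta^2vd.
\]
The left-hand side equals $\int2(1-\cos\omega d)\mu_U(\dx\omega)$, where $\mu_U$ is the spectral measure of $U$. Integrating over $d>0$ against the density $3\exp(-3d)$ yields
\[
\int\frac{\omega^2}{9+\omega^2}\mu_U(\dx\omega)\le\frac{2\theta^2v}{27}.
\]
Now apply Cauchy--Schwarz in the joint spectral representation of $\tau$ and $U$. Since $2(1-\cos\omega)(9+\omega^2)/\omega^2=18H(\omega)$,
\[
\E[(\tau(-1)-\tau(0))U(0)]\le\Big(18\int H\,\dx\mu\Big)^{1/2}\Big(\frac{2\theta^2v}{27}\Big)^{1/2}\le\theta\Big(\frac v3+\int H\,\dx\mu\Big).
\]
Add \eqref{eq:pk} and let $n\to\infty$.
\end{proof}

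\subsection{Step 4: A trigonometric inequality}
\begin{lemma}\label{lem:trig}
If $\Var(K)\le\kappa$, then $g(\omega)+\theta\big[\frac59-\sinc\omega-H(\omega)\big]\ge0$ for all real $\omega$.
\end{lemma}
\begin{proof}
By symmetry and continuity we may take $\omega>0$.

\emph{The case $\omega\le\pi$.} Both $\mathbb P(X^B>x)$ and $\cos\omega x$ decrease on $[0,1]$, so Chebyshev's integral inequality gives $g(\omega)\ge m\sinc\omega$. By Cauchy--Schwarz,
\[
m\ge\frac{\kappa^2}{\E[K(K+1)]}\ge\frac\kappa{\kappa+2}\ge\theta.
\]
It thus suffices to show that $H(\omega)\le5/9$. If $\omega^2\ge6$, then $H(\omega)\le2(\frac16+\frac19)=\frac59$. If $\omega^2\le6$, the Taylor bound $1-\cos\omega\le\omega^2/2-\omega^4/24+\omega^6/720$ gives $H(\omega)\le(\frac12-\frac{\omega^2}{30})(1+\frac{\omega^2}9)\le\frac8{15}$.

\emph{The case $\omega>\pi$.} Put $J_k=\int_0^1x^{k-1}\sin(\omega x)\dx x$, so that $g(\omega)=\E[KJ_K]/\omega$. Let $s(\omega)=-\sin\omega$ for $\omega\le3\pi/2$, and $s(\omega)=1$ otherwise. Let $b=6$ for $\omega\le3\pi$, and $b=9$ otherwise. We claim that
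\begin{equation}\label{eq:J}
-kJ_k\le s(\omega),\qquad-9J_k\le\frac{b(1+\cos\omega)}\omega.
\end{equation}
The first bound holds because $kJ_k$ is an average of the sine over $[0,\omega]$. For the second, note that $J_1\ge0$, while for $k\ge2$
\begin{equation}\label{eq:parts}
-\omega J_k=\cos\omega-\int_0^1(k-1)x^{k-2}\cos(\omega x)\dx x.
\end{equation}
This settles $\omega>3\pi$.

If $2\pi\le\omega\le3\pi$, the integral in \eqref{eq:parts} is a mixture of averages of the cosine over intervals $[t,\omega]$, because its weight is non-decreasing. Such an average is at least $-1/\pi$ for $t\le\pi$, at least $0$ for $\pi\le t\le2\pi$, and at least $\cos\omega$ for $t\ge2\pi$. Thus $-\omega J_k\le(\cos\omega+\frac13)^+\le\frac23(1+\cos\omega)$.

If $\omega=\pi+x$ with $0<x\le\pi$, pairing the arguments $\pi+t$ and $\pi-t$ of the sine gives
\[
-\omega J_k\le\int_0^x\Big[\Big(\frac{\pi+t}\omega\Big)^{k-1}-\Big(\frac{\pi-t}\omega\Big)^{k-1}\Big]\sin t\,\dx t.
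\]
The bracket is a polynomial in $t$ with non-negative coefficients. It vanishes at $0$ and is at most $1$ at $x$, so it is at most $t/x$. Hence $-\omega J_k\le\sinc x-\cos x\le\frac23(1+\cos\omega)$, by the Cusa--Huygens inequality $\sinc x\le(2+\cos x)/3$. The latter holds for all $x>0$, as $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. This proves \eqref{eq:J}.

Both right-hand sides in \eqref{eq:J} are non-negative, and $\E[K/(K+9)]\le\theta$ by Jensen's inequality. Adding the two bounds therefore gives
\[
-g(\omega)\le\theta\Big[\frac{s(\omega)}\omega+\frac{b(1+\cos\omega)}{\omega^2}\Big].
\]
It remains to check that
\[
R(\omega):=\frac{s(\omega)+\sin\omega}\omega+\frac{b(1+\cos\omega)}{\omega^2}+H(\omega)\le\frac59=0.555\ldots
\]
\begin{itemize}
\item For $\omega=\pi(1+x)$ with $0\le x\le\frac12$, convexity gives $1+\cos\omega\le2x$. Using $(5x-3)^2\ge0$,
\[
R(\omega)\le\frac{2+10x}{\pi^2(1+x)^2}+\frac29\le\frac{25}{8\pi^2}+\frac29<0.54.
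\]
\item For $3\pi/2\le\omega\le2\pi$, put $x=\cos\omega\in[0,1]$. Then $1+\sin\omega\le x$ and $\omega\ge4.7+x$, so
\[
R(\omega)\le\Big[\frac x{4.7+x}+\frac{1-x}9\Big]+\frac{7+5x}{(4.7+x)^2}.
\]
Both terms increase on $[0,1]$, and at $x=1$ their sum is below $0.545$.
\item For $\omega\ge2\pi$, linearity in $\cos\omega$ gives
\[
R(\omega)\le\frac{1+\sin\omega}\omega+\max\Big(\frac{2b}{\omega^2},\frac2{\omega^2}+\frac29\Big).
\]
On $[2\pi,7]$, where $\sin\omega\le\omega-2\pi$, this is at most $(8-2\pi)/7+3/\pi^2<0.55$. For $\omega\ge7$ it is at most $\frac27+\frac2{49}+\frac29<0.55$.\qedhere
\end{itemize}
\end{proof}

\subsection{Step 5: Determination of the optimum}
\begin{theorem}\label{thm:main}
Consider the one-way model of Section~\ref{sec:model} with a sub-Poisson batch size $K$.
\begin{itemize}
\item[(i)] For every $\alpha>0$,
\[
\liminf_{\rho\uparrow1}\,(1-\rho)S^*\ge\alpha\,\E\Big[\frac K{K+1}\Big].
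\]
\item[(ii)] If moreover $K$ is unbounded, then
\[
\lim_{\rho\uparrow1}\,(1-\rho)S^*=\alpha\,\E\Big[\frac K{K+1}\Big],\qquad\lim_{\rho\uparrow1}\frac{\E[S^B_{\rm ex}]}{S^*}=1+\frac\beta\alpha,
\]
and the quota policies of Proposition~\ref{prop:upper} are asymptotically optimal.
\item[(iii)] For every $\rho\in(0,1)$, and $K$ bounded or not,
\[
\lim_{\alpha\to\infty}\frac{S_0^*}\alpha=\frac1{1-\rho}\E\Big[\frac K{K+1}\Big],
\]
and exhaustive service is asymptotically optimal among policies without pauses.
\end{itemize}
\end{theorem}
\begin{proof}
A sub-Poisson $K$ has $\Var(K)\le\kappa$. By Lemmas~\ref{lem:price}--\ref{lem:trig}, every fluid schedule of finite cost therefore satisfies
\[
\mathcal S\ge m+\int\Big(g(\omega)+\theta\Big[\frac59-\sinc\omega-H(\omega)\Big]\Big)\mu(\dx\omega)\ge m.
\]
If the lower bound in (i) or (iii) failed, there would be a sequence of policies with $(1-\rho)\E[S^B]/\alpha\to\gamma<m<1$. Proposition~\ref{prop:fluid} would then give a fluid schedule with $\mathcal S<m$, a contradiction. The upper bounds and the comparison with exhaustive service follow from Proposition~\ref{prop:upper} and \eqref{eq:exh}.
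\end{proof}

\begin{remark}
Unboundedness cannot be dropped in (ii). Suppose that $K\le k_{\max}$. Then $k_{\max}N(t)$ is at least the number of customers in the corresponding $M^K/G/1$ queue without travel. Hence $\liminf_{\rho\uparrow1}(1-\rho)S^*\ge\kappa\beta/(2k_{\max})$, which exceeds $\alpha m$ for small $\alpha$. Part (i) still shows that exhaustive service is asymptotically within a factor $1+\beta/\alpha$ of the optimum.
\end{remark}

\begin{remark}
Proposition~\ref{prop:counter} shows that (i) needs some restriction on $K$. We do not claim that Definition~\ref{def:sub} is the weakest one. In particular, geometric batch sizes are not covered. Servers that may reverse direction are not covered either.
\end{remark}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} evaluates the heavy-traffic limits in \eqref{eq:exh} and Theorem~\ref{thm:main}(ii). We take $\alpha=1$, $B\equiv1/5$, and $K-1$ Poisson with mean $\kappa-1$. Then
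\[
m=1-\frac1{\kappa-1}+\frac{1-\exp(1-\kappa)}{(\kappa-1)^2},\qquad\beta=\frac15\Big(1+\kappa-\frac1\kappa\Big).
\]

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
$\E[K]$ & Exhaustive & Optimal & Reduction\\
\hline
2 & 0.948 & 0.632 & 33\%\\
5 & 1.753 & 0.811 & 54\%\\
10 & 2.866 & 0.901 & 69\%\\
\hline
\end{tabular}
\caption{Limits of $(1-\rho)$ times the mean batch sojourn time as $\rho\uparrow1$.}
\label{tab}
\end{table}

The reduction equals $\beta/(\alpha+\beta)$. It is substantial when the work in a batch is comparable to the travel time of a lap, and small when travel dominates. These figures are limits and should not be read as gains at moderate load. The quota policy relies on rare large groups, so it may approach its limit slowly.

\end{document}
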